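# Computing Selected Marginals Using MapReduce: The Price of Subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation, in one round of MapReduce, of a selected family of data-cube marginals of order at most $k$. When all marginals of order $k$ are wanted, the natural reducers are subcubes. We ask what it costs to insist on subcubes when the selection is arbitrary. If each dimension has $d$ values, the worst-case cost is a factor $(d/(d-1))^k$ in replication rate, up to factors polynomial in $k$ and logarithmic in the number of selected sets of dimensions. The same holds for unequal extents, with a factor $d_i/(d_i-1)$ for each aggregated dimension. For fixed $d$, there are selections whose loss is exponential in the total number of dimensions, even if the subcubes may be polynomially larger than the competing reducers. The upper bound turns an arbitrary reducer into a random subcube by spectral sampling.

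## 1 Background

### 1.1 Workloads

A data cube with dimensions $[n]=\{1,\dots,n\}$ and *extents* $d_i\ge2$ has one input at each point of $\Omega=\prod_i\{0,\dots,d_i-1\}$. For $S\subseteq[n]$, an *$S$-marginal* is obtained by fixing the dimensions outside $S$ and aggregating over those in $S$. We identify it with the subcube of inputs it needs. Write

$$v(S)=\prod_{i\in S}d_i,\qquad v^-(S)=\prod_{i\in S}(d_i-1).$$

There are $|\Omega|/v(S)$ such marginals, each with $v(S)$ points.

A *workload* is a nonempty family $\mathcal F$ of subsets of $[n]$. It requests every $S$-marginal for every $S\in\mathcal F$. Its *order* $k$ is the largest size of a member.

**Example 1.1.** On a cube with four dimensions, the query

```
SELECT D1, D2, D3, SUM(V) FROM Cube
GROUP BY GROUPING SETS ((D1,D2), (D2,D3));
```

has workload $\{\{3,4\},\{1,4\}\}$. It requests two of the six kinds of second-order marginal.

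### 1.2 Mapping Schemas and Handles

We use the model of [2, 3], in which each output must be computed by one reducer that holds all of its inputs. A *mapping schema* with reducer size $q$ is a list of nonempty sets $R_1,\dots,R_p\subseteq\Omega$, each of size at most $q$, such that every requested marginal lies inside one of them. Its *replication rate* is $\sum_j|R_j|/|\Omega|$. Let $r(\mathcal F,q)$ be the least possible rate. We always assume $q\ge v(S)$ for all $S\in\mathcal F$.

Following [3], a *handle* is a set $H\subseteq[n]$ with $v(H)\le q$, and it *covers* each of its subsets. Let $C(\mathcal F,q)$ be the least number of handles that cover all members of $\mathcal F$.

This number is exactly the best replication rate achievable with reducers that are subcubes. Given a cover, we create a reducer for each $H$-marginal of each of its handles $H$. Conversely, in a schema made of subcubes, the free dimensions of the reducers through any one point form a cover. In particular, $r(\mathcal F,q)\le C(\mathcal F,q)$.

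### 1.3 Fractional Covers

A *fractional cover* gives nonnegative weights to handles so that each member of $\mathcal F$ is covered with total weight at least 1. Let $C^*(\mathcal F,q)$ be its least total weight. Let $\Delta\le|\mathcal F|$ be the largest number of members covered by one handle. Then

$$|\mathcal F|/\Delta\;\le\;C^*(\mathcal F,q)\;\le\;C(\mathcal F,q)\;\le\;(1+\ln\Delta)\,C^*(\mathcal F,q).\tag{1}$$

The first inequality is counting, and the last is Lovász's bound for the greedy set-cover algorithm [12].

### 1.4 How Much Can Subcubes Lose?

Afrati, Sharma, Ullman and Ullman [3] study the workload of all $k$-sets. They justify handles by showing that, with equal extents $d$, no $d^m$ points contain more $k$th-order marginals than a subcube does. That count treats all directions alike, so it does not say whether subcubes are best when only some directions are wanted. We therefore ask how large $C(\mathcal F,q)/r(\mathcal F,q)$ can be. The answer is governed by

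$$\Gamma=\max_{S\in\mathcal F}\frac{v(S)}{v^-(S)},$$

which is $(d/(d-1))^k$ when all extents equal $d$.

1. For equal extents $d$ and $q$ a power of $d$, every workload has $C^*\le12\,\Gamma r$ (Theorem 4.5).
2. For all $d,k\ge2$, there are a workload and a power $q$ of $d$ with $C^*=\Omega\big(\Gamma/(k^2\log k)\big)\,r$ (Theorem 3.3). For fixed $d$, a gap of $\Gamma^{1-\delta}$ occurs with only $O(k)$ dimensions, for any fixed $\delta>0$ (Theorem 3.4).
3. For arbitrary extents and $q$, we have $C^*\le12(k+1)\Gamma r$, and again the factor $\Gamma$ is needed (Section 5).
4. For every $\varepsilon>0$, handles of polynomially larger size achieve $C^*\le r^{1+\varepsilon}$ (Theorem 4.6). This fails for $\varepsilon=0$.

Thus subcubes are nearly optimal for every workload when the extents exceed $k$. On the Boolean cube they can lose almost $2^k$.

## 2 Related Work

The closest work is [3], which introduced handles and bounded the replication rate for the workload of all $k$-sets. It leaves open whether subcubes remain best when extents differ. Earlier, [2] gave a weight-based algorithm for Hamming distance 1, which is the case $d=2$, $k=1$. For very large reducers it has rate below 2, so it beats subcubes by a constant factor.

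Selecting a subset of the views of a cube goes back to [11], and [7] gives heuristics for computing such a subset. Communication for ROLLUP queries is studied in [14]. We know of no earlier comparison between subcubes and unrestricted reducers for general workloads.

Several of our tools are borrowed. Centering reducers at codewords is the anchor-point idea of [1]. Our hard workloads are random codes, and the property we need of them is a form of list recoverability [10]. Alon, Moshkovitz and Solomon [5] study hypergraphs that, like ours, have small shadows and no dense small subgraphs, but in a different range of parameters.

Compression to down-sets is standard [4, 9], as is the spectral sample [13]. Lemma 4.3 is an uncertainty principle in the spirit of [8]. Theorem 4.4 resembles the box theorem of Bollobás and Thomason [6], which concerns projections of a set rather than subcubes inside it.

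## 3 Reducers That Beat Subcubes

In this section all extents equal $d$. The *support* of a point is the set of dimensions in which it is nonzero. In a $k$th-order marginal through the origin, only a fraction $1/\Gamma$ of the points have support of size $k$. We shall arrange for the remaining points to be shared among so many marginals that they cost almost nothing.

### 3.1 Translates of One Reducer

Divide $n=kN$ dimensions into $k$ groups of size $N$. A *transversal* is a set with one dimension from each group. Let $\mathcal F$ be a nonempty family of transversals, and put

$$R=\{x\in\Omega:\text{the support of }x\text{ is contained in a member of }\mathcal F\},\qquad q=(dN)^k.$$

A point of $R$ has at most one nonzero coordinate in each group, so $|R|\le(1+N(d-1))^k\le q$.

**Lemma 3.1.** $r(\mathcal F,q)\le|R|/d^k$.

*Proof.* Identify $\Omega$ with $\mathbb Z_d^n$. Call a point a *center* if its coordinates sum to zero in each group. For each of the $d^{n-k}$ centers $c$, create the reducer $c+R$. The replication rate is $|R|/d^k$.

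If $S\in\mathcal F$, an $S$-marginal has one free coordinate in each group, so it contains exactly one center $c$. Its points differ from $c$ only within $S$, so it lies in $c+R$. ∎

**Example 3.2.** Let $d=k=N=2$, and take all four transversals. Then $|R|=9$, and the centers are $0000$, $0011$, $1100$ and $1111$. The rate is $9/4$, compared with 4 for one reducer per marginal. Two handles of three dimensions do slightly better. To defeat handles we need a sparser workload and a larger $k$.

We record two estimates for later use. First, for $1\le j\le k$,

$$|R|\le|\mathcal F|(d-1)^k\sum_{i<j}\binom ki+\binom kj\big(1+N(d-1)\big)^{k-j}.\tag{2}$$

The first term counts the points that vanish on fewer than $j$ groups, and the second counts the others.

Second, suppose $N=d^\ell$, so that $q=d^m$ with $m=k(\ell+1)$. For an integer $s\ge1$, a handle for reducer size $q^s$ has at most $sm$ dimensions. By the arithmetic-geometric mean inequality, any set of at most $sm$ dimensions contains at most

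$$B=\big(s(\ell+1)\big)^k$$

transversals. Choose $\mathcal F$ by keeping each transversal independently with probability $\rho$. Then:

* **(a)** A given set of at most $sm$ dimensions contains $t$ or more members of $\mathcal F$ with probability at most $(B\rho)^t$.
* **(b)** If $\rho N^k>8$, then $|\mathcal F|\ge\rho N^k/2$ with probability greater than $1/2$, by Chebyshev's inequality.

### 3.2 A Gap of Almost $\Gamma$

**Theorem 3.3.** *For all integers $d,k\ge2$ and $s\ge1$, there are a cube of extent $d$, a workload $\mathcal F$ of $k$-sets, and a reducer size $q=d^m$ with $m=O(k^2\log(ks))$, such that*

$$C^*(\mathcal F,q^s)\ge\frac1{8sm}\Big(\frac d{d-1}\Big)^k r(\mathcal F,q).$$

*The implied constant is absolute.*

*Proof.* Let $\ell$ be the least positive integer with $2^\ell\ge8k^3\big(s(\ell+1)\big)^{2k}$. Then $\ell=O(k\log(ks))$. Take $N=d^\ell$, so that $N\ge8k^3B^2$. Put $\rho=2k/N$ and $M=sm$.

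There are at most $(kN)^M$ nonempty sets of at most $M$ dimensions. By (a), the probability that one of them contains $2M$ members of $\mathcal F$ is at most

$$(kN)^M(B\rho)^{2M}=(4k^3B^2/N)^M\le1/2.$$

By (b), some outcome avoids this event and has $|\mathcal F|\ge kN^{k-1}$. For that outcome, (1) gives $C^*(\mathcal F,q^s)\ge|\mathcal F|/(2M)$.

Now apply (2) with $j=1$. Since $N\ge k$, we have $(1+1/N)^{k-1}\le e$, and so

$$|R|\le|\mathcal F|(d-1)^k+e\,kN^{k-1}(d-1)^{k-1}\le4|\mathcal F|(d-1)^k.$$

Lemma 3.1 yields $r(\mathcal F,q)\le4|\mathcal F|/\Gamma$. Comparing the two bounds proves the theorem. ∎

### 3.3 A Gap Exponential in the Number of Dimensions

The preceding cube has far more than $k$ dimensions. By sharing only the points that vanish on many groups, we can keep $N$ constant.

**Theorem 3.4.** *Fix integers $d\ge2$, $s\ge1$ and a real $\delta>0$. There is an $N$ such that, for all sufficiently large $k$, the cube with $kN$ dimensions of extent $d$ has a workload $\mathcal F$ of $k$-sets and a reducer size $q$, a power of $d$, with*

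$$C^*(\mathcal F,q^s)\ge\Big(\frac d{d-1}\Big)^{(1-\delta)k}r(\mathcal F,q).$$

*Proof.* Let $h$ be the binary entropy function. Choose $\eta\in(0,1/2)$ with $2^{h(\eta)}\le(d/(d-1))^{\delta/2}$. Then choose $N=d^\ell$ so large that $N^\eta\ge16s(\ell+1)$. Put $j=\lceil\eta k\rceil$ and $\rho=2\cdot4^kN^{-j}$. We have

$$\rho\le B\rho\le2\big(4s(\ell+1)N^{-\eta}\big)^k\le2^{-k}.$$

By (a), the probability that some handle for size $q^s$ covers $N+1$ members is at most $2^{kN}2^{-k(N+1)}\le1/2$. By (b), some outcome avoids this event and has $|\mathcal F|\ge4^kN^{k-j}$. For that outcome, $C^*(\mathcal F,q^s)\ge|\mathcal F|/N$.

The sum in (2) is at most $2^{h(\eta)k}\le\Gamma^{\delta/2}$. The second term of (2) is at most

$$2^kd^kN^{k-j}\le|\mathcal F|(d/2)^k\le|\mathcal F|(d-1)^k.$$

Lemma 3.1 therefore gives $r(\mathcal F,q)\le2|\mathcal F|\,\Gamma^{\delta/2-1}$. The ratio of the two bounds is $\Gamma^{1-\delta/2}/(2N)$, which exceeds $\Gamma^{1-\delta}$ for large $k$. ∎

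## 4 Turning Reducers Into Handles

We now show that no reducer can exploit sharing much better than those of Section 3. Except in Theorem 4.5, the extents in this section are arbitrary. Let $f_S(R)$ be the number of $S$-marginals contained in a set $R\subseteq\Omega$.

### 4.1 Compressing a Reducer

A *down-set* is a set of points that is closed under decreasing any coordinate.

**Lemma 4.1.** *For every $R\subseteq\Omega$ there is a down-set $R'$ with $|R'|=|R|$ and $f_S(R')\ge f_S(R)$ for all $S$.*

*Proof.* Fix a dimension $i$. On each line in direction $i$, replace the points of $R$ by the same number of lowest points of the line.

If $i\in S$, an $S$-marginal in $R$ is a union of full lines, so it survives. If $i\notin S$, group the $S$-marginals into classes of $d_i$ that differ only in coordinate $i$. When $R$ contains $t$ marginals of a class, every line through that class has at least $t$ points of $R$. The new set then contains the $t$ lowest marginals of the class.

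Each step that changes the set decreases the sum of all coordinates. Repeating the operation in all dimensions therefore ends at a down-set. ∎

### 4.2 The Spectral Sample of a Down-Set

Regard $\mathbb R^\Omega$ as $\bigotimes_i\mathbb R^{d_i}$, with the standard inner product. Let

$$u_i=(0,1,\dots,1)/\sqrt{d_i-1}\in\mathbb R^{d_i}.$$

Let $P_i$ be the orthogonal projection onto $u_i$, acting on the $i$th factor. For $H\subseteq[n]$, put

$$\Pi_H=\prod_{i\in H}P_i\prod_{i\notin H}(I-P_i).$$

These projections are mutually orthogonal and sum to $I$. Hence, for nonempty $R$, the numbers $\|\Pi_H\mathbf 1_R\|^2/|R|$ form a probability distribution on sets $H$. We call it the *spectral sample* of $R$.

**Example 4.2.** If all extents are 2, the spectral sample is the support of a uniformly random point of $R$. For the box $\prod_i\{0,\dots,t_i-1\}$ in any cube, it includes each dimension $i$ independently, with probability $(t_i-1)^2/(t_i(d_i-1))$.

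Leaving the value 0 out of $u_i$ is what makes the sample of a small down-set small.

**Lemma 4.3.** *Every down-set $T\subseteq\Omega$ satisfies*

$$\sum_Hv(H)\,\|\Pi_H\mathbf 1_T\|^2\le|T|^2.$$

*Proof.* Put $J_i=(d_i-1)P_i$. On the $i$th factor, its $(a,b)$ entry is 1 if $a$ and $b$ are both nonzero, and 0 otherwise. We have

$$\sum_Hv(H)\Pi_H=\prod_i\big(d_iP_i+I-P_i\big)=\prod_i(I+J_i)=\sum_{D\subseteq[n]}\ \prod_{i\in D}J_i.$$

The left side of the lemma thus counts the triples $(x,y,D)$ in which $x,y\in T$ agree outside $D$ and are both nonzero throughout $D$.

Let $z$ be $y$ with its coordinates outside $D$ set to 0. Since $T$ is a down-set, $z\in T$. The pair $(x,z)$ determines the triple: $D$ is the support of $z$, and $y$ equals $z$ on $D$ and $x$ elsewhere. So there are at most $|T|^2$ triples. ∎

### 4.3 One Random Handle for All Directions

**Theorem 4.4.** *For every nonempty $R\subseteq\Omega$ there is a random set $H\subseteq[n]$, always satisfying $v(H)<2|R|$, such that for every $S\subseteq[n]$,*

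$$\Pr[S\subseteq H]\ge\frac{v^-(S)\,f_S(R)}{12\,|R|}.$$

*Proof.* By Lemma 4.1 we may assume that $R$ is a down-set. Draw $H$ from its spectral sample, and replace $H$ by $\emptyset$ if $v(H)\ge2|R|$.

Fix $S$ with $f=f_S(R)>0$, and abbreviate $v=v(S)$ and $v^-=v^-(S)$. Define the orthogonal projections

$$\Pi_{\rm lo}=\sum_{H\supseteq S,\ v(H)<2|R|}\Pi_H,\qquad\Pi_{\rm hi}=\sum_{H\supseteq S,\ v(H)\ge2|R|}\Pi_H.$$

Their sum is $P_S=\prod_{i\in S}P_i$. It suffices to prove $\|\Pi_{\rm lo}\mathbf 1_R\|^2\ge v^-f/12$.

Let $T$ be the set of assignments to the dimensions outside $S$ whose $S$-marginal lies in $R$. It is a down-set of size $f$ in the cube on those dimensions. Consider the vector

$$\varphi=\Big(\bigotimes_{i\in S}u_i\Big)\otimes\mathbf 1_T.$$

It has $v^-f$ nonzero entries. They all equal $1/\sqrt{v^-}$, and they all lie at points of $R$. Therefore

$$P_S\varphi=\varphi,\qquad\|\varphi\|^2=f,\qquad\langle\varphi,\mathbf 1_R\rangle=f\sqrt{v^-}.\tag{3}$$

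We show that $\Pi_{\rm hi}$ accounts for only part of this inner product.

For $H\supseteq S$, the norm of $\Pi_H\varphi$ equals that of $\Pi_{H\setminus S}\mathbf 1_T$, computed in the cube on the dimensions outside $S$. Also $v(H)=v\cdot v(H\setminus S)$. Lemma 4.3 in that cube gives $\sum_{H\supseteq S}v(H)\|\Pi_H\varphi\|^2\le vf^2$. Hence

$$\|\Pi_{\rm hi}\varphi\|^2\le\frac{vf^2}{2|R|}.\tag{4}$$

Next, let $R^+$ be the set of points of $R$ that are nonzero throughout $S$. Impose the conditions $x_i\ne0$, for $i\in S$, one at a time. Just before condition $i$ is imposed, the current set meets each line in direction $i$ in an initial segment. So at most a fraction $(d_i-1)/d_i$ of it is retained. Thus $|R^+|\le|R|v^-/v$. Since $P_S\mathbf 1_R=P_S\mathbf 1_{R^+}$, we get

$$\|\Pi_{\rm hi}\mathbf 1_R\|^2\le\|P_S\mathbf 1_R\|^2\le\frac{|R|\,v^-}{v}.\tag{5}$$

Combining (3), (4) and (5) with the Cauchy–Schwarz inequality,

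$$f\sqrt{v^-}=\langle\varphi,\Pi_{\rm lo}\mathbf 1_R\rangle+\langle\Pi_{\rm hi}\varphi,\Pi_{\rm hi}\mathbf 1_R\rangle\le\sqrt f\,\|\Pi_{\rm lo}\mathbf 1_R\|+f\sqrt{v^-/2}.$$

It follows that $\|\Pi_{\rm lo}\mathbf 1_R\|^2\ge(1-1/\sqrt2)^2\,v^-f\ge v^-f/12$. ∎

### 4.4 The Bound on the Gap

**Theorem 4.5.** *If all extents equal $d$ and $q=d^m$ for an integer $m$, then every workload of order $k$ satisfies*

$$C^*(\mathcal F,q)\le12\Big(\frac d{d-1}\Big)^kr(\mathcal F,q).$$

*Consequently $C(\mathcal F,q)\le12\,\Gamma\,(1+\ln\Delta)\,r(\mathcal F,q)$.*

*Proof.* Take an optimal schema $R_1,\dots,R_p$, and let $H_j$ be the random set that Theorem 4.4 gives for $R_j$. Since $v(H_j)<2d^m\le d^{m+1}$, it has at most $m$ dimensions and is a handle. Give each handle $H$ the weight

$$12\,\Gamma\sum_j\frac{|R_j|}{|\Omega|}\Pr[H_j=H].$$

The total weight is $12\,\Gamma\,r(\mathcal F,q)$. For $S\in\mathcal F$, every $S$-marginal lies in some reducer, so

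$$\sum_jf_S(R_j)\ge|\Omega|/v(S).\tag{6}$$

The weight covering $S$ is therefore at least

$$\Gamma\,v^-(S)\sum_j\frac{f_S(R_j)}{|\Omega|}\ge\Gamma\,\frac{v^-(S)}{v(S)}\ge1.$$

The last assertion follows from (1). ∎

For $s=1$, the workload of Theorem 3.3 has $\Delta<2m$. Its gap $C/r$ thus lies between $\Omega(\Gamma/(k^2\log k))$ and $O(\Gamma\log k)$.

### 4.5 Larger Handles

In Section 3, the optimal rate is itself large. The next theorem shows that polynomially larger handles can always keep the loss polynomial in that rate.

**Theorem 4.6.** *For every $\varepsilon>0$ there is an $s$ such that, for all extents, workloads and reducer sizes,*

$$C^*(\mathcal F,q^s)\le r(\mathcal F,q)^{1+\varepsilon}.$$

*Proof.* Put $\tau(d)=1-(1-1/d)^{1+1/\varepsilon}$. Then $1/d\le\tau(d)<1$ and $\tau(d)\le(1+1/\varepsilon)/d$. So there is an $s\ge1$, depending only on $\varepsilon$, with $d\le\tau(d)^{-s}$ for all integers $d\ge2$. Write $p_S(R)=v(S)f_S(R)/|R|$.

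We claim that every nonempty $R$ has a random set $H$ such that

$$\prod_{i\in H}\tau(d_i)^{-1}\le|R|\ \text{ always},\qquad\Pr[S\subseteq H]\ge p_S(R)^{1+\varepsilon}\ \text{ for all }S.$$

The proof is by induction on $n$.

BASIS: For $n=0$, take $H=\emptyset$.

INDUCTION: Write $d=d_1$ and $\tau=\tau(d)$. Split $R$ by its first coordinate into slices $R_{(a)}$, and put $\pi_a=|R_{(a)}|/|R|$. Call $a$ *light* if $\pi_a\le\tau$. Choose $a$ with probability $\pi_a$, draw a set for $R_{(a)}$ by induction, and add dimension 1 if $a$ is light. The size condition is preserved.

If $1\notin S$, then $p_S(R)$ is the $\pi$-average of the $p_S(R_{(a)})$, and Jensen's inequality gives the claim.

Suppose $1\in S$ and $p_S(R)>0$. Then every slice is nonempty and contains at least $f_S(R)$ marginals over $S\setminus\{1\}$. So $p_{S\setminus\{1\}}(R_{(a)})\ge p_S(R)/(d\pi_a)$, and

$$\Pr[S\subseteq H]\ge\Big(\frac{p_S(R)}d\Big)^{1+\varepsilon}\sum_{a\text{ light}}\pi_a^{-\varepsilon}.$$

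Let $t<d$ be the number of values that are not light. The light values have total probability

$$\mu\le1-t\tau\le(1-t/d)^{1+1/\varepsilon}.$$

The second inequality holds for all integers $0\le t\le d$, because its right side is convex in $t$ and equality holds at $t=0$ and $t=1$. By convexity again, the sum over light values is at least $(d-t)^{1+\varepsilon}\mu^{-\varepsilon}\ge d^{1+\varepsilon}$. This proves the claim.

Now take an optimal schema, of rate $r$. Choose a reducer $R_j$ with probability proportional to its size, and draw $H$ for it. Then $v(H)\le q^s$. By (6), the mean of $p_S(R_j)$ is at least $1/r$ for each $S\in\mathcal F$. Jensen's inequality gives $\Pr[S\subseteq H]\ge r^{-1-\varepsilon}$. Multiplying the distribution of $H$ by $r^{1+\varepsilon}$ yields the fractional cover. ∎

By Theorem 3.4, no $s$ works for $\varepsilon=0$.

## 5 Dimensions of Unequal Extent

### 5.1 The Upper Bound

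In Theorem 4.5, the assumptions on $q$ and the extents were needed only to pass from $v(H)<2q$ to $v(H)\le q$. In general that step costs a factor $k+1$.

**Theorem 5.1.** *For arbitrary extents and reducer size, every workload of order $k$ satisfies*

$$C^*(\mathcal F,q)\le12(k+1)\,\Gamma\,r(\mathcal F,q).$$

*Proof.* Proceed as in Theorem 4.5. Whenever $v(H_j)>q$, delete a uniformly random element of $H_j$. This divides $v(H_j)$ by at least 2, so the result is a handle.

If $S\in\mathcal F$ and $S\subseteq H_j$ before such a deletion, then $v(S)\le q<v(H_j)$, so $|H_j|\ge|S|+1$. Hence $S$ survives with probability at least $1/(k+1)$. Multiply all weights by $k+1$. ∎

In particular, if every extent exceeds $k$, then $\Gamma<e$. Handles are then within a factor $33(k+1)(1+\ln\Delta)$ of optimal for every workload.

**Example 5.2.** A factor of order $k$ is needed in Theorem 5.1. Take $k+1$ dimensions of extent $d>k$, request all $k$-sets, and let $q=d^{k+1}-1$. Each handle covers at most one member, so $C^*=k+1$. But one reducer can hold every point except the origin, leaving only the $k+1$ marginals through the origin to be computed separately. Thus $r\le1+(k+1)/d\le2$, while $\Gamma<e$.

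### 5.2 The Lower Bound

**Theorem 5.3.** *Let $k\ge2$ and $a_1,\dots,a_k\ge2$ be integers. There are a cube, a workload whose members each have extents $a_1,\dots,a_k$, and a reducer size $q$, such that*

$$C^*(\mathcal F,q)=\Omega\Big(\frac1{k^2\log k}\prod_j\frac{a_j}{a_j-1}\Big)\,r(\mathcal F,q).$$

*Proof.* Take $\ell$ as in Theorem 3.3 with $s=1$, and put $N=2^\ell$ and $M=k(\ell+1)$. That proof supplies a family $\mathcal F$ of at least $kN^{k-1}$ transversals, of which fewer than $2M$ lie in any set of at most $M$ dimensions.

Give the dimensions of group $j$ the extent $a_j$, and put $q=N^k\prod_ja_j$. A handle that contains a transversal has at most $\log_2N^k=k\ell$ further dimensions. Hence $C^*(\mathcal F,q)\ge|\mathcal F|/(2M)$.

Define $R$ as before. Then $|R|\le q$, and

$$|R|\le|\mathcal F|\prod_j(a_j-1)+\sum_j\prod_{i\ne j}\big(1+N(a_i-1)\big)\le4|\mathcal F|\prod_j(a_j-1).$$

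The proof of Lemma 3.1, with the sum in group $j$ taken modulo $a_j$, gives $r(\mathcal F,q)\le|R|/\prod_ja_j\le4|\mathcal F|/\Gamma$. The ratio is at least $\Gamma/(8M)$. ∎

## 6 Conclusions and Open Problems

We set out to learn whether subcubes remain the right reducers when only selected marginals are wanted. Their worst-case loss is $\Gamma$, up to factors polynomial in $k$ and the logarithmic cost of rounding a fractional cover. For equal extents, the worst-case gap $C^*/r$ is therefore superpolynomial in $k$ exactly when $k/d$ grows faster than $\log k$.

For equal extents and $q=d^m$, a factor of $O(k^2\log k)$ separates our two bounds on the worst case of $C^*/r$. We also do not know whether the factor $1+\ln\Delta$ is needed, that is, whether $C/r$ is bounded by a function of $k$ alone.

Finally, our hard workloads are random, and they beat handles only when $k/d$ is large. It would be useful to have a simple explicit workload with an exponential gap, or a structural condition on a workload that rules one out.
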